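# A Short Proof of the Minimization Principle for the Linear Response Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Bai and Li's trace minimization principle for the linear response eigenvalue problem with two symmetric positive semi-definite blocks, at least one of which is definite. After a diagonalization and one QR factorization, the excess of the trace over its infimum becomes a sum of squares. This identity yields the value of the infimum, shows that it is attained only when both blocks are definite, and describes all minimizers without an eigenvalue gap. Under the same assumptions on the blocks, we also give a short proof of Bai and Li's Cauchy-like interlacing inequalities.

**Mathematics Subject Classification.** Primary 15A18. Secondary 15A42, 65F15.

**Key words and phrases.** linear response, trace minimization, QR factorization, sum of squares, interlacing inequalities.

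## 1 Introduction

The *linear response (LR) eigenvalue problem* is

$$Hz\equiv\begin{pmatrix}0&K\\ M&0\end{pmatrix}\begin{pmatrix}y\\ x\end{pmatrix}=\lambda\begin{pmatrix}y\\ x\end{pmatrix}.\tag{1.1}$$

Here and throughout, $K,M\in\mathbb R^{n\times n}$ are symmetric positive semi-definite, and at least one is definite. The eigenvalues of $H$ are $\pm\lambda_i$ with $0\le\lambda_1\le\cdots\le\lambda_n$. In the random phase approximation the $\lambda_i$ are excitation energies, and the smallest ones are wanted.

For definite $K$ and $M$, a variational formula for $\lambda_1$ goes back to Thouless [11] and Tsiper [12]. The main theorem of Bai and Li [1, Theorem 3.2] extends it to

$$\sum_{j=1}^k\lambda_j=\frac12\inf_{U^{\mathrm T}V=I_k}\operatorname{trace}(U^{\mathrm T}KU+V^{\mathrm T}MV),\tag{1.2}$$

where $1\le k\le n$ and $U,V\in\mathbb R^{n\times k}$. Their theorem makes two further assertions. The infimum is attained exactly when both $K$ and $M$ are definite. In that case, if $\lambda_k<\lambda_{k+1}$, every minimizer spans a pair of deflating subspaces for $\pm\lambda_1,\dots,\pm\lambda_k$.

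This paper makes two contributions.

1. We prove the whole theorem by completing a square (Theorem 3.1). The only tools are the spectral theorem and the QR factorization. The singular and definite cases are treated together, and the hypothesis $\lambda_k<\lambda_{k+1}$ is not needed.

2. With the same tools and a dimension count, we prove the other principal result of [1], the interlacing inequalities with their equality case (Theorem 3.2).

Several routes to (1.2) are known. The proof in [1, Appendix A] starts from the same diagonalization as ours. It then uses the rearrangement inequality, Schur's majorization theorem, summation by parts and an inequality for the singular values of a product, and it traces equality back through these steps. One can also invoke the trace minimization theory of semi-definite pencils, due to Kovač-Striko and Veselić [7] and to Liang, Li and Bai [9]. This moves the work into a more general theorem.

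For definite $K$ and $M$, the lower bound in (1.2) is a special case of Hiroshima's trace formula for symplectic eigenvalues [5]. Bhatia and Jain [2] gave a short proof of that formula using Williamson's normal form, the completion of a symplectic basis and an interlacing theorem. Its semi-definite extension by Son and Stykel [10] relies on [7] and requires a symplectic kernel, which $\operatorname{diag}(K,M)$ does not have when exactly one block is singular. More recently, Li, Wang and Zhang [8, Theorem 2.9] gave a concise argument for the positive eigenvalues, after the zero ones have been deflated. It uses Lagrange multipliers and a singular value decomposition, and it is written out for simple eigenvalues. Our proof of (1.2) needs no majorization, singular values, interlacing, min-max principle or optimality conditions.

Two of its ingredients are borrowed. Adapting an orthonormal basis to a chain of eigenspaces is a classical device for symmetric matrices; see Wielandt [13] and the account of the Hersch–Zwahlen argument in [4]. Estimating one pair of vectors at a time along such a chain appears in Jain's symplectic Wielandt principle for definite matrices [6, Theorems 1 and 5], which is the closest earlier argument we know. What we add is the observation that only $U$ has to be adapted. Once $M$ has been reduced to the identity, $V$ may be arbitrary, and an ordinary QR factorization suffices.

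Section 2 contains the diagonalization and the definitions. Section 3 states the two theorems and proves the minimization principle, and section 4 concludes. The interlacing inequalities are proved in appendix A, on which the minimization principle does not depend.

We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. The condition number is $\kappa(X)=\|X\|_2\|X^{-1}\|_2$, with $\kappa(X)=\infty$ for singular $X$. The $(i,j)$ entry of $X$ is $X_{(i,j)}$, and $c_{(i:j)}$ consists of entries $i$ to $j$ of a vector $c$. A matrix $X$ is *lower trapezoidal* if $X_{(i,j)}=0$ for $i<j$.

## 2 Basic theory and deflating subspaces

### 2.1 Diagonalization

A Schur complement gives

$$\det(\lambda I_{2n}-H)=\det(\lambda^2I_n-KM).\tag{2.1}$$

The matrices $KM$ and $MK=(KM)^{\mathrm T}$ have the same eigenvalues, so exchanging $K$ and $M$ does not change the eigenvalues of $H$. If $M$ is definite, then $KM$ is similar to the positive semi-definite matrix $M^{1/2}KM^{1/2}$. Thus the eigenvalues of $H$ are indeed $\pm\lambda_i$, where $0\le\lambda_1^2\le\cdots\le\lambda_n^2$ are those of $KM$. Put

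$$\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad \Lambda_k=\operatorname{diag}(\lambda_1,\dots,\lambda_k).$$

The following standard reduction is also the starting point in [1].

**Lemma 2.1.** *If $M$ is definite, there are $X,Y\in\mathbb R^{n\times n}$ with $\kappa(X)=\sqrt{\kappa(M)}$ and*

$$X^{\mathrm T}Y=I_n,\qquad KX=Y\Lambda^2,\qquad MY=X.\tag{2.2}$$

*In particular, $X^{\mathrm T}KX=\Lambda^2$ and $Y^{\mathrm T}MY=I_n$.*

*Proof.* Write $M^{1/2}KM^{1/2}=P\Lambda^2P^{\mathrm T}$ with $P$ orthogonal, and take $X=M^{1/2}P$ and $Y=M^{-1/2}P$. □

We denote the first $k$ columns of $X$ and $Y$ by $X_k$ and $Y_k$.

### 2.2 Pairs of deflating subspaces

Following [1], we call $\{\mathcal U,\mathcal V\}$ a *pair of deflating subspaces* if $K\mathcal U\subseteq\mathcal V$ and $M\mathcal V\subseteq\mathcal U$. By (2.2), $\{\operatorname{span}(X_k),\operatorname{span}(Y_k)\}$ is such a pair.

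For $U,V\in\mathbb R^{n\times k}$ with $U^{\mathrm T}V=I_k$, the *structure-preserving projection* of $H$ is

$$H_{\mathrm{SR}}=\begin{pmatrix}0&U^{\mathrm T}KU\\ V^{\mathrm T}MV&0\end{pmatrix}.\tag{2.3}$$

If $U^{\mathrm T}V$ is only nonsingular, one factors $U^{\mathrm T}V=W_1^{\mathrm T}W_2$ with $W_1,W_2\in\mathbb R^{k\times k}$ and applies (2.3) to $UW_1^{-1}$ and $VW_2^{-1}$.

Suppose that $U^{\mathrm T}V=I_k$ and that $U,V$ span a pair of deflating subspaces, say $KU=VK_{\mathrm R}$ and $MV=UM_{\mathrm R}$. Then $K_{\mathrm R}=U^{\mathrm T}KU$ and $M_{\mathrm R}=V^{\mathrm T}MV$. So in this case $H_{\mathrm{SR}}$ equals the restriction $H_{\mathrm R}=\begin{pmatrix}0&K_{\mathrm R}\\ M_{\mathrm R}&0\end{pmatrix}$ of $H$ considered in [1].

## 3 Minimization principle and interlacing

The model for our proof is a classical argument for Fan's trace minimization principle [3]. Any $Z\in\mathbb R^{n\times k}$ can be made lower trapezoidal by an orthogonal factor on the right: if $Z^{\mathrm T}=QR$ is a QR factorization, then $ZQ=R^{\mathrm T}$. This does not change $\operatorname{trace}(Z^{\mathrm T}\Lambda^2Z)$. If $Z$ is lower trapezoidal and has orthonormal columns, then

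$$\operatorname{trace}(Z^{\mathrm T}\Lambda^2Z)-\sum_{j=1}^k\lambda_j^2=\sum_{j=1}^k\sum_{i=j}^n(\lambda_i^2-\lambda_j^2)\,Z_{(i,j)}^2\ \ge\ 0,\tag{3.1}$$

which is Fan's inequality for $\Lambda^2$. The LR problem requires just one more square for each column.

### 3.1 Minimization principle

**Theorem 3.1.** *Let $K,M\in\mathbb R^{n\times n}$ be symmetric positive semi-definite, at least one of them definite, and let $1\le k\le n$.*

1. *Formula* (1.2) *holds.*

2. *The infimum in* (1.2) *is attained if and only if both $K$ and $M$ are definite.*

3. *A pair $U,V$ with $U^{\mathrm T}V=I_k$ attains the infimum if and only if*

   $$K(UQ)=(VQ)\Lambda_k,\qquad M(VQ)=(UQ)\Lambda_k\tag{3.2}$$

   *for some orthogonal $Q\in\mathbb R^{k\times k}$. In that case $\{\operatorname{span}(U),\operatorname{span}(V)\}$ is a pair of deflating subspaces, and $H_{\mathrm{SR}}=H_{\mathrm R}$ has eigenvalues $\pm\lambda_1,\dots,\pm\lambda_k$.*

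*Proof.* The statement is symmetric in $(K,U)$ and $(M,V)$, so we may assume that $M$ is definite. Take $X,Y$ from Lemma 2.1, and let $U^{\mathrm T}V=I_k$. By a QR factorization of $(X^{-1}U)^{\mathrm T}$, there is an orthogonal $Q\in\mathbb R^{k\times k}$ such that

$$UQ=X\hat U,\qquad VQ=Y\hat V,\qquad \hat U\text{ lower trapezoidal}.$$

Let $u_j$ and $v_j$ be the columns of $\hat U$ and $\hat V$. By Lemma 2.1, $\hat U^{\mathrm T}\hat V=I_k$, and the trace in (1.2) equals $\sum_j(\|\Lambda u_j\|_2^2+\|v_j\|_2^2)$. Since $u_j^{\mathrm T}v_j=1$,

$$\|v_j\|_2^2=2\lambda_j+\|v_j-\lambda_ju_j\|_2^2-\lambda_j^2\|u_j\|_2^2 .$$

The first $j-1$ entries of $u_j$ vanish, so

$$\boxed{\ \operatorname{trace}(U^{\mathrm T}KU+V^{\mathrm T}MV)-2\sum_{j=1}^k\lambda_j=\sum_{j=1}^k\Big[\|v_j-\lambda_ju_j\|_2^2+\sum_{i=j}^n(\lambda_i^2-\lambda_j^2)\,\hat U_{(i,j)}^2\Big].\ }\tag{3.3}$$

*Item 1.* Every term on the right of (3.3) is nonnegative, so the trace is at least $2\sum_{j=1}^k\lambda_j$. For $\epsilon>0$, the pair

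$$U=X_k(\Lambda_k+\epsilon I_k)^{-1/2},\qquad V=Y_k(\Lambda_k+\epsilon I_k)^{1/2}$$

satisfies $U^{\mathrm T}V=I_k$ and gives the trace

$$\sum_{j=1}^k\Big(\frac{\lambda_j^2}{\lambda_j+\epsilon}+\lambda_j+\epsilon\Big)\le2\sum_{j=1}^k\lambda_j+k\epsilon .$$

This proves (1.2).

*Item 2.* Since $X^{\mathrm T}KX=\Lambda^2$, the matrix $K$ is definite exactly when $\lambda_1>0$. In that case $\epsilon=0$ is allowed above and gives a minimizer. Conversely, at a minimizer every term on the right of (3.3) vanishes, that is,

$$v_j=\lambda_ju_j,\qquad \Lambda^2u_j=\lambda_j^2u_j\qquad(1\le j\le k).\tag{3.4}$$

Then $1=u_1^{\mathrm T}v_1=\lambda_1\|u_1\|_2^2$, and so $\lambda_1>0$.

*Item 3.* At a minimizer, (3.4) gives $\Lambda^2\hat U=\hat V\Lambda_k$ and $\hat V=\hat U\Lambda_k$. Multiplying these on the left by $Y$ and $X$, respectively, and using (2.2), we obtain (3.2). Conversely, (3.2) shows that $U,V$ span a pair of deflating subspaces and that

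$$U^{\mathrm T}KU=V^{\mathrm T}MV=Q\Lambda_kQ^{\mathrm T}.$$

Hence the trace is $2\sum_{j=1}^k\lambda_j$, and (2.1) applied to $H_{\mathrm{SR}}$ gives the eigenvalues $\pm\lambda_1,\dots,\pm\lambda_k$. □

REMARK 3.1. Identity (3.3) uses only the diagonal of $\hat U^{\mathrm T}\hat V=Q^{\mathrm T}U^{\mathrm T}VQ$. That diagonal still consists of ones under the weaker constraint $U^{\mathrm T}V+V^{\mathrm T}U=2I_k$. So (1.2) also holds with this constraint, which is the one that arises from the pencil theory (see [1, Remark A.1]). ◇

### 3.2 Cauchy-like interlacing inequalities

Let $\mathcal U,\mathcal V$ be $k$-dimensional subspaces with orthonormal basis matrices $U_0,V_0$. Their largest canonical angle $\angle(\mathcal U,\mathcal V)$ has as its cosine the smallest singular value of $V_0^{\mathrm T}U_0$. The next result is [1, Theorem 3.4].

**Theorem 3.2.** *Let $K,M$ be as in Theorem 3.1. Let $U,V\in\mathbb R^{n\times k}$ have $U^{\mathrm T}V$ nonsingular, and put $\mathcal U=\operatorname{span}(U)$ and $\mathcal V=\operatorname{span}(V)$. Let $\pm\mu_i$, with $0\le\mu_1\le\cdots\le\mu_k$, be the eigenvalues of $H_{\mathrm{SR}}$. Then*

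$$\lambda_i\le\mu_i\le\frac{\sqrt{\min\{\kappa(K),\kappa(M)\}}}{\cos\angle(\mathcal U,\mathcal V)}\,\lambda_{i+n-k}\qquad(1\le i\le k).\tag{3.5}$$

*Suppose in addition that $k<n$, $\lambda_k<\lambda_{k+1}$, and $\mu_i=\lambda_i$ for $1\le i\le k$.*

1. *If $M$ is definite, then $\mathcal U=\operatorname{span}(X_k)$.*

2. *If both $K$ and $M$ are definite, then also $\mathcal V=\operatorname{span}(Y_k)$, so $\{\mathcal U,\mathcal V\}$ is a pair of deflating subspaces for $\pm\lambda_1,\dots,\pm\lambda_k$.*

*Proof.* This is given in appendix A. □

REMARK 3.2. In [1, Remark 3.5] it is suggested that the condition numbers in (3.5) might be unnecessary. They cannot be dropped. For $t>0$, take

$$M=\begin{pmatrix}\cosh t&\sinh t\\ \sinh t&\cosh t\end{pmatrix},\qquad K=M^{-1},\qquad U=V=\begin{pmatrix}1\\0\end{pmatrix}.$$

These $K$ and $M$ are the familiar covariance blocks of a two-mode squeezed state in quantum optics. Here $\lambda_1=\lambda_2=1$, $\angle(\mathcal U,\mathcal V)=0$ and $\kappa(K)=\kappa(M)=e^{2t}$, whereas

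$$\mu_1=\cosh t>\tfrac12\sqrt{\kappa(M)}.$$

So the upper bound in (3.5) is reached to within a factor of 2 for arbitrarily large condition numbers. ◇

## 4 Concluding remarks

For positive semi-definite $K$ and $M$, at least one of them definite, the minimization principle of Bai and Li follows from the identity (3.3) and one family of test matrices. The nonnegativity of the right-hand side gives the lower bound. Its vanishing is the eigenvalue equation itself, which is why the minimizers can be identified without a spectral gap.

The proofs apply equally to complex Hermitian $K$ and $M$ under the same definiteness assumptions, with conjugate transposes, unitary factors and squared moduli. They use the block structure of (1.1), and we make no claim to simplify the more general theorems on pencils [7, 9] or on symplectic eigenvalues [2, 5, 6].

## A Proof of Theorem 3.2

By the definition of $H_{\mathrm{SR}}$, we may assume $U^{\mathrm T}V=I_k$. We suppose that $M$ is definite and prove (3.5) with $\kappa(M)$ in place of the minimum. When $K$ is definite, exchanging $(K,U)$ and $(M,V)$ gives the same bounds with $\kappa(K)$, and (3.5) follows.

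The matrix $V^{\mathrm T}MV$ is definite, so Lemma 2.1 applies to the $k\times k$ pair $U^{\mathrm T}KU$, $V^{\mathrm T}MV$. Multiply $U$ and $V$ on the right by the two matrices it provides. This preserves $\mathcal U$, $\mathcal V$ and $U^{\mathrm T}V=I_k$, and it makes

$$U^{\mathrm T}KU=\Omega^2,\qquad V^{\mathrm T}MV=I_k,\qquad\text{where }\Omega=\operatorname{diag}(\mu_1,\dots,\mu_k).$$

Put $\hat U=X^{-1}U$ and $\hat V=Y^{-1}V$. Then $\hat U^{\mathrm T}\Lambda^2\hat U=\Omega^2$ and $\hat V^{\mathrm T}\hat V=\hat V^{\mathrm T}\hat U=I_k$. Hence every unit vector $c\in\mathbb R^k$ satisfies

$$\|\Omega c\|_2=\|\Lambda\hat Uc\|_2,\qquad 1=\|\hat V^{\mathrm T}\hat Uc\|_2\le\|\hat Uc\|_2\le\|\hat U\|_2.\tag{A.1}$$

*Lower bound.* The $k-1$ linear conditions $c_{(i+1:k)}=0$ and $(\hat Uc)_{(1:i-1)}=0$ have a unit solution $c$. By (A.1),

$$\mu_i\ge\|\Omega c\|_2=\|\Lambda\hat Uc\|_2\ge\lambda_i\|\hat Uc\|_2\ge\lambda_i .$$

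*Upper bound.* The $k-1$ linear conditions $c_{(1:i-1)}=0$ and $(\hat Uc)_{(i+n-k+1:n)}=0$ also have a unit solution, and for it

$$\mu_i\le\|\Omega c\|_2=\|\Lambda\hat Uc\|_2\le\lambda_{i+n-k}\|\hat U\|_2 .$$

It remains to bound $\|\hat U\|_2$. Write $U=U_0R$ and $V=V_0S$, where $U_0,V_0$ are orthonormal basis matrices. From $V^{\mathrm T}U=I_k$ we get $RS^{\mathrm T}=(V_0^{\mathrm T}U_0)^{-1}$, and therefore $\|UV^{\mathrm T}\|_2=1/\cos\angle(\mathcal U,\mathcal V)$. Since $\hat V$ has orthonormal columns and $Y^{-\mathrm T}=X$,

$$\|\hat U\|_2=\|\hat U\hat V^{\mathrm T}\|_2=\|X^{-1}UV^{\mathrm T}X\|_2\le\frac{\sqrt{\kappa(M)}}{\cos\angle(\mathcal U,\mathcal V)} .$$

*Equality.* Suppose $\Omega=\Lambda_k$ and $\lambda_k<\lambda_{k+1}$. As at the start of section 3, choose a lower trapezoidal orthonormal basis matrix $Z=\hat UC$ of $\operatorname{span}(\hat U)$. Then $C=\hat V^{\mathrm T}Z$ has $\|C\|_2\le1$, so

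$$\operatorname{trace}(Z^{\mathrm T}\Lambda^2Z)=\|\Omega C\|_{\mathrm F}^2\le\|\Omega\|_{\mathrm F}^2=\sum_{j=1}^k\lambda_j^2 .$$

Thus every term of the double sum in (3.1) vanishes, and the gap forces $Z_{(i,j)}=0$ for $i>k$. It follows that $\mathcal U=\operatorname{span}(XZ)=\operatorname{span}(X_k)$, which is item 1.

By (2.2), $MKX=X\Lambda^2$ and $KMY=Y\Lambda^2$. So item 1 says that $\mathcal U$ is the invariant subspace of $MK$ for its $k$ smallest eigenvalues, which is unique because of the gap. If $K$ is also definite, exchanging $(K,U)$ and $(M,V)$ shows that $\mathcal V$ is the corresponding invariant subspace of $KM$, namely $\operatorname{span}(Y_k)$. This is item 2. □
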